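# Oblivious routing in lossy networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious routing fixes the paths of every commodity before the demands are known. Every traditional undirected network on $n$ nodes has one whose congestion is within a factor $O(\log n)$ of optimal. We determine what remains of this guarantee when the edges lose flow. We compare the routing with generalized flows that send at most $\Lambda$ units of each commodity per unit delivered, where $\Lambda$ is known in advance. For $2\le\Lambda\le n$, the best ratio that can be guaranteed in undirected lossy networks is
$$\exp\Big(\Theta\big((\ln\Lambda)^{1/3}(\ln n)^{2/3}\big)\Big).$$
The lower bound holds with unit capacities and a single sink. The ratio is $\exp(\Theta(\ln^{2/3}n))$ for every fixed $\Lambda>1$, so a loss of one percent already rules out a polylogarithmic guarantee. For $\Lambda\ge n$ the ratio is $\Theta(n)$.

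## 1. Introduction

In a *lossy network*, only a fraction $\gamma(e)\le1$ of the flow entering an edge $e$ reaches its other end. Transmission lines and leaking pipes are standard examples. Such links can usually carry flow either way, so we consider undirected networks, with the same gain factor in both directions. The *congestion* of a flow is the largest ratio of load to capacity over all edges. We compare two ways of keeping it small.

**Generalized concurrent flow:** *Given a demand for each source-sink pair, deliver all of the demands with minimum congestion.*

**Generalized oblivious routing:** *Without knowing the demands, choose for each pair a flow that delivers one unit. When the demands arrive, scale each of these flows by its demand.*

Fleischer and Wayne [9] showed that, with the methods then available, the first problem could be approximated as quickly in lossy networks as in traditional ones. We ask whether losses are equally harmless for the second problem.

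The answer depends on how much the competing flow loses. Say that a flow has *loss at most* $\Lambda$ if, for each commodity, it sends at most $\Lambda$ times the amount it delivers. Let $\rho(n,\Lambda)$ be the least number $c$ such that every undirected lossy network with at most $n$ nodes has an oblivious routing with the following property: for all demands, its congestion is at most $c$ times that of any flow of loss at most $\Lambda$ delivering the same demands. The routing may depend on $\Lambda$, and its own loss is not restricted. Our goal is to determine $\rho(n,\Lambda)$. To shorten the bounds, we write
$$\Phi=(\ln\Lambda)^{1/3}(\ln n)^{2/3}.$$

### 1.1. Previous work

Oldham [18] and Fleischer and Wayne [9] gave approximation schemes for generalized multicommodity flow. Faster single commodity algorithms appear in [5, 16]. All of these take the demands as input. We know of no earlier study of oblivious routing with gain factors.

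Oblivious routing in traditional networks goes back to Valiant and Brebner [23]. Räcke [19, 20] proved that ratio $O(\log n)$ is achievable in every undirected network, matching the lower bounds in [4, 17]. Thus $\rho(n,1)=\Theta(\log n)$. Azar et al. [3] showed how to compute an optimal routing, and proved that directed networks can require ratio $\Omega(\sqrt n)$. Ene et al. [6] raised this to $\Omega(n)$. Hajiaghayi et al. [14] gave upper bounds for directed networks.

The closest work concerns routing along short paths. Ghaffari, Haeupler, and Zuzic [10] compete with flows on $h$-edge paths, within a polylogarithmic factor, by using paths of $O(h\log^7n)$ edges. The stretch was recently lowered to $\tilde O(\log^5n)$ [22]. Loss is exponential in the length $-\ln\gamma$, so stretch $\beta$ turns loss $\Lambda$ into loss $\Lambda^{\beta}$. For $\Lambda=2$, even logarithmic stretch would give only a polynomial ratio. Length-constrained expanders [11, 13] allow smaller stretch at the price of higher congestion. Our upper bound rests on a tradeoff of that kind, which we prove directly.

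### 1.2. Our contributions

We show that $\rho(n,\Lambda)=\exp(\Theta(\Phi))$ for $2\le\Lambda\le n$. Figure 1 lists this result together with our bounds for smaller and larger losses.

| Loss | Lower bound | Upper bound | Source |
|---|---|---|---|
| $\Lambda=1$ | $\Omega(\ln n)$ | $O(\ln n)$ | [4, 17, 20] |
| $1<\Lambda\le2$ | $\exp(\Omega(\Phi/(\ln\ln n)^{2/3}))/\ln n$ | $O(\ln^4n)\exp(O(\Phi))$ | Theorems 1, 3 |
| fixed $\Lambda>1$ | $\exp(\Omega(\ln^{2/3}n))$ | $\exp(O(\ln^{2/3}n))$ | Theorems 1, 2 |
| $2\le\Lambda\le n$ | $\exp(\Omega(\Phi))$ | $\exp(O(\Phi))$ | Theorems 1, 2 |
| $n\le\Lambda\le\infty$ | $(n-3)/8$ | $2n$ | Theorem 4 |

**Fig. 1.** Bounds on $\rho(n,\Lambda)$ for large $n$. The hidden constants are absolute, except in the third row, where they depend on $\Lambda$.

The upper bound routes each commodity through $O(r)$ levels of clusters, and each level multiplies the loss by $\Lambda^{O(r)}$. The resulting ratio is roughly $n^{O(1/r)}\Lambda^{O(r^2)}$. Balancing the two factors gives $\exp(O(\Phi))$.

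Our main result is that these two factors cannot be avoided. We build a network in which a routing must either overload an edge or make $r$ separate detours, each through $r$ lossy edges. A flow that knows the demands needs only one lossy edge per path. The construction requires a graph with special expansion properties. A high-dimensional torus has them, but it is too large to give the right exponent. We obtain the tight bound from a group of matrix polynomials over a finite field.

When $\Lambda$ tends to 1 with $n$, our exponents differ by a factor of $(\ln\ln n)^{2/3}$, and we leave this gap open. The bounds still show where the polylogarithmic guarantee ends. It holds for $\Lambda\le1+1/\ln^2n$, and fails for $\Lambda\ge1+1/\ln^{2-\epsilon}n$ with any fixed $\epsilon>0$.

## 2. Preliminaries

### 2.1. Undirected lossy networks

A network is a connected undirected graph $G=(V,E)$ with at most $n$ nodes, capacities $u(e)>0$, and gains $0<\gamma(e)\le1$. We use the path formulation of [9]. Let $\mathcal P_{st}$ be the set of simple paths from $s$ to $t\ne s$. For a path $P=(e_1,\dots,e_p)$, put
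$$\gamma(P)=\prod_{j=1}^p\gamma(e_j),\qquad \gamma_P(e_i)=1\Big/\prod_{j=i}^p\gamma(e_j).$$
A flow $x$ specifies the amount $x(P)\ge0$ that each path *delivers*. Its *load* on $e$ is $\sum_{P\ni e}\gamma_P(e)x(P)$, the total amount entering $e$ from both ends. The flow *satisfies* demands $d$ if $\sum_{P\in\mathcal P_{st}}x(P)=d(s,t)$ for all pairs. It has loss at most $\Lambda$ if, in addition,
$$\sum_{P\in\mathcal P_{st}}x(P)/\gamma(P)\le\Lambda\, d(s,t)\qquad\text{for all }s,t.$$
The *length* of an edge is $\ell(e)=-\ln\gamma(e)$. Note that $1\le\gamma_P(e)\le\exp(\ell(P))$.

### 2.2. Oblivious routings

An oblivious routing consists of a probability distribution $R_{st}$ on each $\mathcal P_{st}$. It satisfies $d$ with the flow $x(P)=d(s,t)R_{st}(P)$. Its *ratio at loss* $\Lambda$ is its largest congestion over all demands that can be satisfied with congestion at most 1 and loss at most $\Lambda$.

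No cycle generates flow, so a flow given by arc variables decomposes into path flows once the parts that deliver nothing are discarded. Hence, for a fixed routing, the worst load on an edge is the value of a linear program of polynomial size. As in [3], the ellipsoid method then finds a routing of optimal ratio in polynomial time for rational data. It therefore suffices to prove that good routings exist.

### 2.3. Sparse covers

Awerbuch and Peleg [2] proved the following for every graph with at most $n$ nodes and positive edge lengths, every $\Delta>0$, and every integer $r\ge1$. There is a family of clusters, each lying within distance $(2r-1)\Delta$ of a center, such that each ball of radius $\Delta$ is contained in a cluster and each node is in at most $2rn^{1/r}$ clusters.

Take $\Delta=4$. As in [15], map each node $v$ to the center of a cluster containing the ball around $v$. This cluster contains every node within distance 4 of $v$, which gives the next lemma.

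**Lemma 1 ([2, 15]).** *There is a map $\pi:V\to V$ that moves each node a distance of at most $8r-4$ and takes at most $2rn^{1/r}$ values on any ball of radius 4.*

## 3. Routing against flows of bounded loss

In this section we prove the upper bound. Following Räcke [20] and Andersen and Feige [1], we first control a weighted sum of the loads and then apply the minimax theorem. The device of adding scaled weights to lengths comes from [12].

Fix $h>0$ and an integer $1\le r\le\log_2n$. Put $\theta=n^{1/r}\ge2$ and $\sigma=2r\theta$. A path is *short* if $\ell(P)\le h$, and a pair is *active* if it is joined by a short path. Let $\mathcal D$ be the set of demands satisfied by some flow $x$ on short paths with $\sum_{P\ni e}x(P)\le u(e)$ for all $e$. These constraints ignore the gains, which return in Sect. 3.3.

### 3.1. Scales

Fix weights $w(e)>0$ and let $W=\sum_ew(e)u(e)$. For each integer $j$, let $\operatorname{dist}_j$ denote distance under the edge lengths $\ell(e)/h+w(e)/\theta^j$. Then $\operatorname{dist}_{j+1}\le\operatorname{dist}_j$. The *scale* of an active pair is the least $i$ with $\operatorname{dist}_i(s,t)\le2$. If a pair has scale greater than $j$, each of its short paths has weight greater than $\theta^j$.

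Define $w_j(e)=\min\{w(e),\theta^j\}$ if $w(e)\ge\theta^j/(2n)$, and $w_j(e)=0$ otherwise. The indices with $\theta^j\le w(e)$ contribute at most $2w(e)$ to $\sum_jw_j(e)$. At most $r+1$ other indices contribute. Therefore
$$\sum_jw_j(e)\le4r\,w(e).\tag{1}$$
For $X\subseteq V$, let $E_j(X)$ be the set of edges having an endpoint $z$ with $\operatorname{dist}_j(z,X)\le2$.

**Lemma 2.** *Let $d\in\mathcal D$. The pairs of scale greater than $j$ that have an end in $X$ have total demand at most $2\theta^{-j}\sum_{e\in E_j(X)}w_j(e)u(e)$.*

*Proof.* Follow a short path of such a pair from its end in $X$, and stop as soon as the accumulated weight reaches $\theta^j$. Every edge traversed is in $E_j(X)$. The $w_j$-weight of these edges is at least $\theta^j/2$. Indeed, either one of them has $w_j(e)=\theta^j$, or passing from $w$ to $w_j$ removes at most $n\cdot\theta^j/(2n)$. Now sum over the paths of a flow witnessing $d\in\mathcal D$, and use the capacity constraints. □

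### 3.2. A path system for given weights

A *path system* $Q$ assigns to each active pair a path $Q_{st}$ with $\ell(Q_{st})\le144r^2h$. Let
$$M_Q(e)=\max_{d\in\mathcal D}\sum_{(s,t):\,e\in Q_{st}}d(s,t).$$

Let $\pi_j$ be the map of Lemma 1 for $\operatorname{dist}_j$. For each $j$ and nodes $y,y'$, fix a shortest $y$-$y'$ path for $\operatorname{dist}_{j+1}$, and call it the *link* $(j,y,y')$. A pair $(s,t)$ of scale $i$ follows a walk through
$$s,\ \pi_{i-2r-1}(s),\ \pi_{i-2r}(s),\dots,\pi_i(s),\ \pi_i(t),\dots,\pi_{i-2r-1}(t),\ t.$$
The two *end segments* are shortest paths for $\operatorname{dist}_{i-2r-1}$. Between $\pi_j(v)$ and $\pi_{j+1}(v)$ we use the link $(j,\pi_j(v),\pi_{j+1}(v))$. In the middle we use the link $(i-1,\pi_i(s),\pi_i(t))$.

By the triangle inequality, every link $(j,y,y')$ that is used has $\operatorname{dist}_{j+1}(y,y')\le16r$. Its length is thus at most $16rh$ and its weight at most $16r\theta^{j+1}$. An end segment has length at most $8rh$. The walk has $4r+5\le9r$ segments, so deleting cycles gives a path system $Q$.

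**Lemma 3.** *This path system satisfies $\sum_ew(e)M_Q(e)=O(r^4\theta^3)\,W$.*

*Proof.* It suffices to sum, over all segments, the weight of the segment times the largest demand that can traverse it.

A pair of scale $i$ has $d(s,t)\le W/\theta^{i-1}$ for every $d\in\mathcal D$. Each of its end segments has weight at most $8r\theta^{i-2r-1}$, and so contributes at most $8rW/n^2$. All end segments together contribute at most $16rW$.

For a link $(j,y,y')$, let $X(j,y,y')$ be the set of nodes $v$ such that either

- $(y,y')=(\pi_j(v),\pi_{j+1}(v))$, or
- $(y,y')=(\pi_{j+1}(v),\pi_{j+1}(v'))$ for some $v'$ with $\operatorname{dist}_{j+1}(v,v')\le2$.

A pair using this link has scale greater than $j$, has an end in $X(j,y,y')$, and uses the link at most three times. By Lemma 2, the link contributes at most
$$96r\theta\sum_{e\in E_j(X(j,y,y'))}w_j(e)u(e).$$
Fix $j$ and a node $z$. As $v$ ranges over the nodes with $\operatorname{dist}_j(z,v)\le2$, each of the two cases above produces at most $\sigma^2$ pairs $(y,y')$, by Lemma 1. So for each $j$, an edge occurs in at most $4\sigma^2$ of these sums. By (1), the links contribute at most $96r\theta\cdot4\sigma^2\cdot4rW=O(r^4\theta^3)W$. □

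### 3.3. The competitive ratio

There are finitely many path systems, so by continuity the bound of Lemma 3 is attained for all nonnegative weights as well. The minimax theorem now gives a distribution over path systems with
$$\mathbf E[M_Q(e)]=O(r^4n^{3/r})\,u(e)\qquad\text{for every }e.\tag{2}$$
Let $R_{st}$ be the distribution of $Q_{st}$, and route the inactive pairs arbitrarily.

**Theorem 1.** *For $1<\Lambda\le n$, we have $\rho(n,\Lambda)\le O(\ln^4n)\exp(O(\Phi))$. In particular, $\rho(n,\Lambda)\le\exp(O(\Phi))$ for $2\le\Lambda\le n$.*

*Proof.* Take $h=2\ln\Lambda$. Suppose $x$ satisfies $d$ with congestion at most 1 and loss at most $\Lambda$. By Jensen's inequality, the paths of each commodity, weighted by $x$, have mean length at most $\ln\Lambda$. Hence short paths deliver at least half of each demand. Since $\gamma_P(e)\ge1$, it follows that $d/2\in\mathcal D$.

The paths in a path system have $\gamma_P(e)\le\Lambda^{288r^2}$. By (2), the routing satisfies $d$ with congestion
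$$O\big(r^4\,n^{3/r}\,\Lambda^{288r^2}\big).$$
Let $r$ be the smaller of $\lceil(\ln n/\ln\Lambda)^{1/3}\rceil$ and $\lfloor\log_2n\rfloor$. Then $r^2\ln\Lambda\le4\Phi$ and $n^{3/r}\le\max\{e^{3\Phi},64\}$. □

The routing does need to know $\Lambda$. Consider unit capacity edges $s_iv_i$, $v_iy$, $yt$ of gain 1, and $v_it$ of gain $1/\Lambda$, for $1\le i\le N$. If some $s_i$ avoids $yt$ with probability at least $1/2$, a unit demand from $s_i$ to $t$ shows that the ratio at loss 1 is at least $\Lambda/2$. Otherwise, demands of $1/\Lambda$ from all the $s_i$ show that the ratio at loss $\Lambda$ is at least $N/(2\Lambda)$. If $\Lambda$ is a small power of $N$, no routing is close to optimal at both losses.

## 4. Networks that force long detours

This section reduces the lower bound to the construction of an object that we call a frame. Frames are constructed in Sects. 5 and 6.

### 4.1. Frames

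Let $H$ be a graph on a finite set $B$ of *points*. Write $N[S]$ for the set of points in $S$ or adjacent to $S$. For $\alpha\ge2$ and an integer $r\ge1$, an *$(\alpha,r)$-frame* assigns finite sets $T_0(p),\dots,T_r(p)$ of *labels* to each point $p$, subject to three conditions.

**(F1)** If $p$ and $p'$ are equal or adjacent, then $T_i(p)\subseteq T_{i+1}(p')$ for $0\le i<r$.

**(F2)** The sizes $\tau_0=|T_0(p)|$ and $\tau_1=|T_1(p)|$ do not depend on $p$. They satisfy $\tau_0\ge\alpha^2$ and $(\tau_1/\tau_0)^r\le\sqrt\alpha$.

**(F3)** Call $p$ *close to* $g$ if $|T_0(p)\cap T_r(g)|>\tau_0/\alpha$. For each point $g$, every set $S$ of points close to $g$ has $|N[S]|\ge\alpha|S|$.

Thus labels change slowly along $H$, while the points that share many labels with $g$ expand quickly.

### 4.2. The network

Fix a frame and a number $1<\Lambda\le\alpha$. For each point $p$ we build a complete $\tau_1$-ary tree of height $r$. Its nodes of height $j$ are the tuples
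$$(p;\,y_{j+1},\dots,y_r),\qquad y_i\in T_1(p).$$
The parent of a node is obtained by deleting its first label. The sink $t$ is the parent of every root. A *level $j$ edge*, for $0\le j\le r$, joins a node of height $j$ to its parent. There are $|B|\tau_1^{r-j}$ such edges.

For each leaf $(p;y)$ with $y\in T_0(p)^r$, we add a *source* adjacent only to that leaf. All edges so far have gain 1. Finally, whenever $p$ and $p'$ are adjacent in $H$ and both leaves $(p;y)$ and $(p';y)$ exist, we join these leaves by a *lossy edge* of gain $1/\Lambda$. All capacities are 1. The network has at most $4|B|\tau_1^r$ nodes.

### 4.3. Analysis

We show that a routing that makes fewer than $r$ lossy steps between two consecutive levels concentrates some easy demand on one edge.

**Lemma 4.** *Every oblivious routing in this network has ratio at least $\min\{\Lambda^{r^2}/2,\ \sqrt\alpha/(4r)\}$ at loss $\Lambda$, even if all demands go to $t$.*

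*Proof.* Suppose some source uses at least $r^2$ lossy edges with probability at least $1/2$. A unit demand at this source puts load at least $\Lambda^{r^2}/2$ on its only edge. The same demand can go straight up its tree with congestion 1 and no loss. We may therefore assume that every source uses fewer than $r^2$ lossy edges with probability at least $1/2$.

Consider a path to $t$ from the source at $(p;y)$, and let $e_j$ be its first level $j$ edge. The edges $e_0,\dots,e_r$ occur in this order. Before $e_j$ the path stays at height at most $j$, so the labels $y_{j+1},\dots,y_r$ do not change. Thus the lower end of $e_j$ is $(g_j;y_{j+1},\dots,y_r)$ for some point $g_j$. In particular, $y_j\in T_1(g_{j-1})$ for $j\ge1$.

For $1\le j\le r$, call the path *quick at $j$* if it has fewer than $r$ lossy edges between $e_{j-1}$ and $e_j$. In that case $g_{j-1}$ and $g_j$ are at distance at most $r-1$ in $H$, and (F1) gives
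$$y_j\in T_r(g_j).\tag{3}$$

A path with fewer than $r^2$ lossy edges is quick at some index. Hence there is a $j$ for which the probabilities of being quick at $j$, summed over all sources, total at least $|B|\tau_0^r/(2r)$. Averaging over the level $j$ edges and using (F2), we find an edge $e$ with
$$\sum_{\text{sources}}\Pr[\text{quick at }j\text{ and }e_j=e]\ \ge\ \frac{\tau_0^r}{2r\,\tau_1^{r-j}}\ \ge\ \frac{\tau_0^j}{2r\sqrt\alpha}.\tag{4}$$
Let $(g;\xi)$ be the lower end of $e$. Give demand $\alpha/\tau_0^j$ to each source $(p;y)$ with $(y_{j+1},\dots,y_r)=\xi$ and $y_j\in T_r(g)$. By (3), these include all sources that contribute to (4). So the routing puts load at least $\sqrt\alpha/(2r)$ on $e$.

It remains to satisfy these demands with congestion 2 and loss at most $\Lambda$. The sources of the tree of $p$ have total demand at most
$$\alpha\,|T_0(p)\cap T_r(g)|/\tau_0.$$
If $p$ is not close to $g$, this is at most 1, and we send it straight up the tree of $p$. If $p$ is close to $g$, it is at most $\alpha$. By (F3) and the max-flow min-cut theorem, each close point $p$ can divide its demand among the points of $N[\{p\}]$ so that no point receives more than 1 in total.

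Each source $(p;y)$ divides its demand in the same proportions. The share for $p'\ne p$ crosses one lossy edge to the leaf $(p';y)$, which exists by (F1), and then climbs the tree of $p'$. The share for $p$ climbs directly.

Each tree now delivers at most 2, so the level edges have load at most 2. Each source sends at most $\Lambda\alpha/\tau_0\le1$, and each lossy edge serves at most two sources. Every path has gain at least $1/\Lambda$. □

## 5. Moderate losses

To match Theorem 1 we need frames with $|B|=\alpha^{O(r)}$ and $\tau_1=\alpha^{O(1)}$. We define them in Sect. 5.1, prove their expansion in Sect. 5.2, and derive the lower bound in Sect. 5.3.

### 5.1. A frame of matrix polynomials

Let $\mathbb F$ be the field with $q$ elements, let $r\ge1$, and put
$$b=2400r,\qquad L=1600b,\qquad K=2L+1,\qquad\alpha=q^{2br}.$$
We have not tried to optimize the constants. The points are the invertible $b\times b$ matrices over the ring $\mathbb F[z]/(z^K)$. Let
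$$\Sigma=\{I+zA:\ A\in\mathbb F^{b\times b},\ A^2=0,\ \operatorname{rank}A=b/2\}.$$
Since $(I+zA)^{-1}=I-zA$, this set is closed under inverses. The graph $H$ joins $p$ to $(I+zA)p$ for each member of $\Sigma$.

Let $V_i$ be the $\mathbb F$-space of row vectors of length $b$ whose entries have degree less than $i$, and define
$$T_i(p)=V_{b+i}\,p.$$
Multiplying by $I+zA$ raises degrees by at most one, which gives (F1). Since $\tau_0=q^{b^2}$ and $\tau_1=q^{b^2+b}$, condition (F2) also holds.

### 5.2. Expansion

We prove (F3) by showing that few points are close to $g$, and that a random walk on $H$ rarely returns to its start.

**Lemma 5.** *At most $q^{Lb^2/200}$ points are close to any given point $g$.*

*Proof.* Let $p$ be close to $g$, and put $f=pg^{-1}$. The space $U=\{v\in V_b:vf\in V_{b+r}\}$ has $|T_0(p)\cap T_r(g)|$ elements, so its dimension exceeds $b(b-2r)$. Let $U_i$ consist of the vectors in $U$ divisible by $z^i$. Since $U_b=0$, some $i<b$ has $\dim(U_i/U_{i+1})>b-2r$.

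We can thus choose $b-2r$ vectors $z^iv_1,z^iv_2,\dots$ in $U$, where the $v_a\in V_b$ have linearly independent constant terms. Because $z^iv_af\in V_{b+r}$, the vector $v_af$ has no terms of degrees $2b$ through $K-b$.

Add $2r$ constant rows to the $v_a$ to obtain a square matrix $C$ with invertible constant term. Then $C$ is invertible, so $C$ and $Cf$ determine $f$, and hence $p$. There are at most $q^{b^3}$ choices for $C$. In the first $b-2r$ rows of $Cf$, each entry has at most $3b$ free coefficients. So there are at most $q^{3b^3+2rbK}$ choices for $Cf$. Finally,
$$4b^3+2rbK=b^2(4b+K/1200)\le Lb^2/200.\qquad\square$$

For the return probability we use a height function that tends to increase along the walk, in the spirit of Eskin and Margulis [7]. Put $\mu=b/2$. For a $\mu\times b$ matrix $F$ of rank $\mu$ over $\mathbb F(z)$, let $\delta(F)$ be the largest degree of a $\mu\times\mu$ minor. The degree of a rational function is that of its numerator minus that of its denominator. Write $\ker A=\{v\in\mathbb F^b:vA=0\}$.

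**Lemma 6.** *For each such $F$ there is a $\mu$-dimensional subspace $Z\subseteq\mathbb F^b$ such that, for every $I+zA\in\Sigma$,*
$$\delta(F(I+zA))\ \ge\ \delta(F)+\mu-2\dim(Z\cap\ker A).$$

*Proof.* Let $\mathcal O$ be the ring of rational functions of degree at most 0. By the Cauchy-Binet formula, right multiplication by a matrix that is invertible over $\mathcal O$ preserves $\delta$. Left multiplication by a nonsingular matrix adds the degree of its determinant to $\delta$.

We may therefore multiply $F$ on the left by the inverse of a submatrix attaining $\delta(F)$. Afterwards $F$ contains an identity submatrix and has $\delta(F)=0$. By Cramer's rule its entries lie in $\mathcal O$. Let $Z$ be the row space of its value at $z=\infty$.

Fix $A$, and put $j=\dim(Z\cap\ker A)$. After a constant change of basis,
$$I+zA=\begin{pmatrix}I&zI\\0&I\end{pmatrix}
=\begin{pmatrix}I&0\\z^{-1}I&I\end{pmatrix}
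\begin{pmatrix}zI&0\\0&z^{-1}I\end{pmatrix}
\begin{pmatrix}z^{-1}I&I\\-I&0\end{pmatrix},$$
and $\ker A$ consists of the vectors whose first $\mu$ coordinates vanish. So the first $\mu$ columns of $F(\infty)$ have rank $\mu-j$. Consequently $F(\infty)$ has a nonzero minor using $\mu-j$ of the first $\mu$ columns and $j$ of the others.

The first factor does not change the value at infinity, so after it this minor still has degree 0. The second factor gives it degree $\mu-2j$. The third factor is invertible over $\mathcal O$. □

**Lemma 7.** *A product of $2L$ independent uniform members of $\Sigma$ equals $I$ modulo $z^K$ with probability at most $q^{-Lb^2/100}$.*

*Proof.* The product has degree less than $K$, so it must equal $I$ as a polynomial matrix. Start with $F=(I\ \ 0)$ and multiply on the right by one factor at a time. Call a step *bad* if $\dim(Z\cap\ker A)\ge j:=\mu/4$, where $Z$ is given by Lemma 6 for the current matrix. A bad step lowers $\delta$ by at most $\mu$, and any other step raises it by at least $\mu/2$. If the product is $I$, at least a third of the steps are therefore bad.

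The set $\Sigma$ is invariant under conjugation by constant matrices, so $\ker A$ is a uniformly random $\mu$-dimensional subspace. It contains a given $j$-dimensional subspace with probability
$$\prod_{i<j}\frac{q^\mu-q^i}{q^{2\mu}-q^i}\le q^{-j\mu}.$$
The space $Z$ has at most $4q^{j(\mu-j)}$ subspaces of dimension $j$. Thus, whatever the earlier steps were, a step is bad with probability at most $4q^{-j^2}=4q^{-b^2/64}$. A union bound over the positions of the bad steps gives probability at most
$$2^{2L}\big(4q^{-b^2/64}\big)^{2L/3}\le\big(16q^{-b^2/96}\big)^L\le q^{-Lb^2/100}.\qquad\square$$

We combine the two estimates using the trace method and Tanner's argument [21].

**Lemma 8.** *The construction is an $(\alpha,r)$-frame. Its network has at most $q^{c_0r^3}$ nodes, for an absolute constant $c_0$.*

*Proof.* Let $M$ be the transition matrix of the random walk on $H$, which is symmetric. Let $S$ be a nonempty set of points close to $g$. Let $\lambda$ be the largest eigenvalue of the principal submatrix of $M^2$ on $S$. This submatrix is positive semidefinite, and $M$ has nonnegative entries. Hence Lemmas 5 and 7 give
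$$\lambda^L\le\sum_{p\in S}M^{2L}(p,p)\le q^{-Lb^2/200}.$$
So $\lambda\le q^{-12br}\le1/\alpha$.

The vector $M\mathbf 1_S$ is supported on $N[S]$, has sum $|S|$, and has squared norm at most $\lambda|S|$. The Cauchy-Schwarz inequality yields $|S|^2\le|N[S]|\,\lambda|S|$, which proves (F3). The size bound follows from $|B|\le q^{Kb^2}$ and $\tau_1^r=q^{r(b^2+b)}$. □

### 5.3. The lower bound

For this frame $\sqrt\alpha/(4r)\ge q^{r^2}$. By Lemmas 4 and 8,
$$\rho(n,\Lambda)\ge\Lambda^{r^2}/2\qquad\text{whenever }1<\Lambda\le q\text{ and }q^{c_0r^3}\le n.\tag{5}$$

**Theorem 2.** *For large $n$ and $2\le\Lambda\le n$, we have $\rho(n,\Lambda)\ge\exp(\Omega(\Phi))$. For every fixed $\Lambda>1$, we have $\rho(n,\Lambda)\ge\exp(\Omega(\ln^{2/3}n))$. Both bounds hold for networks with unit capacities and a single sink.*

*Proof.* Put $\Lambda_0=n^{1/(2c_0)}$, which is at least 2 for large $n$. If $2\le\Lambda\le\Lambda_0$, choose a power of two $q$ with $\Lambda\le q\le\Lambda^2$, and let
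$$r=\Big\lfloor\big(\ln n/(2c_0\ln\Lambda)\big)^{1/3}\Big\rfloor\ge1.$$
Then (5) applies, and $r^2\ln\Lambda=\Omega(\Phi)$.

If $\Lambda_0<\Lambda\le n$, then $\rho(n,\Lambda)\ge\rho(n,\Lambda_0)\ge\exp(\Omega(\ln n))$, while $\Phi\le\ln n$. For fixed $\Lambda<2$, apply (5) with $q=2$ and $r=\lfloor((\log_2n)/c_0)^{1/3}\rfloor$. □

## 6. Small losses

The frames of Sect. 5 require $\ln\alpha=\Omega(r^2)$, which is wasteful when $\Lambda$ tends to 1. Here we give a frame that works for all parameters but is somewhat larger. Its expansion comes from a volume argument like those used to bound sparse partitions of high-dimensional spaces [8].

Let $a,r\ge1$ be integers. Put $\alpha=2^a$, $\omega=16r+1$, $K=5\omega$, and $D=4a\omega$. The points form the torus $\mathbb Z_K^D$. Two points are adjacent if they differ by at most 1 in every coordinate, where $|\cdot|$ denotes cyclic distance. A label is a sequence of $a$ pairs $(c,y)\in\{1,\dots,D\}\times\mathbb Z_K$. It belongs to $T_i(p)$ if each of its pairs has $|p_c-y|\le3r+i$.

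**Lemma 9.** *This is an $(\alpha,r)$-frame. Its network has $\exp(O(ar\ln(2ar)))$ nodes.*

*Proof.* Condition (F1) is immediate. We have $\tau_0=(D(6r+1))^a$ and $\tau_1=(D(6r+3))^a$. Thus $\tau_0\ge\alpha^2$ and $(\tau_1/\tau_0)^r\le e^{a/3}\le\sqrt\alpha$. This proves (F2), and the size bound follows too.

Let $S$ be a set of points close to $g$. A label in $T_0(p)\cap T_r(g)$ uses only coordinates with $|p_c-g_c|\le7r$. So for $p\in S$, more than half of the coordinates have this property. For a point of $N[S]$, more than half of the coordinates $c$ lie in the *window* of $\omega$ values within $8r$ of $g_c$.

Consider one coordinate. Put unit mass on each element of $\mathbb Z_K$, and number the elements $1,\dots,K$ cyclically, with the window first. Let element $i$ pass mass $i/\omega$ to its successor if $i\le\omega$, and mass $(K-i)/(4\omega)$ otherwise. Afterwards each element of the window holds $1-1/\omega$, and every other element holds $1+1/(4\omega)$.

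Now put unit mass on every point, and apply this random move independently in all coordinates. The mass that starts in $S$ ends in $N[S]$. Each point of $N[S]$ ends with mass at most $\exp(-D/(2\omega)+D/(8\omega))\le1/\alpha$. This proves (F3). □

**Theorem 3.** *For large $n$ and $1<\Lambda\le2$, we have $\rho(n,\Lambda)\ge\exp\big(\Omega(\Phi/(\ln\ln n)^{2/3})\big)/\ln n$.*

*Proof.* Put $\Psi=\Phi/(\ln\ln n)^{2/3}$. The claim is trivial if $\Psi<1$. Otherwise take $a=\lceil\Psi\rceil$ and $r=\lfloor\epsilon\ln n/(a\ln\ln n)\rfloor$ for a small constant $\epsilon>0$. For large $n$ we have $r\ge1$, and the network has at most $n$ nodes. Since $\Psi^3=\ln\Lambda\,(\ln n/\ln\ln n)^2$, we get $r^2\ln\Lambda=\Omega(\Psi)$. Also $\sqrt\alpha/(4r)\ge2^{\Psi/2}/\ln n$. Now apply Lemma 4. □

## 7. Large losses

Finally, we show that for $\Lambda\ge n$ the ratio is linear in $n$. This includes the case $\Lambda=\infty$, where the competing flow is unrestricted.

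### 7.1. An upper bound for $k$ commodities

For traditional directed networks with $k$ commodities, bounds of $\sqrt k$ times a factor depending on $n$ appear in [14]. The next proof uses only that loads are nonnegative and linear in the flow. It therefore also applies to the $k$-commodity packing problem of [9].

**Lemma 10.** *For any $k$ commodities, there is an oblivious routing of ratio at most $2\sqrt k$ against all flows.*

*Proof.* Let $\mathcal F$ be the set of demand vectors that can be satisfied with congestion at most 1. It is compact, convex, and closed under decreasing coordinates. Let $\zeta_j$ be the largest value of $d_j$ on $\mathcal F$. Choose $d^*\in\mathcal F$ to maximize $\sum_j\ln d^*_j$ subject to $d^*_j\le\zeta_j/\sqrt k$ for all $j$. Let $J$ be the set of commodities for which this constraint is slack.

Route each $j\in J$ by a unit flow of congestion $1/\zeta_j$. Route the other commodities in the same proportions as a flow that satisfies $d^*$ with congestion at most 1.

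Let $d\in\mathcal F$. For $j\notin J$ we have $d_j\le\zeta_j=\sqrt k\,d^*_j$, so these commodities cause congestion at most $\sqrt k$. Next, obtain $d'$ from $d$ by setting the coordinates outside $J$ to zero. The vector $(1-\epsilon)d^*+\epsilon d'$ satisfies all constraints for small $\epsilon>0$. Differentiating the objective at $\epsilon=0$ gives $\sum_{j\in J}d_j/d^*_j\le k$. So the commodities in $J$ cause congestion at most $\sum_{j\in J}d_j/\zeta_j\le\sqrt k$. □

### 7.2. A matching lower bound

We adapt the directed example of Ene et al. [6], using losses in place of edge directions. Let $N=\lfloor(n-2)/2\rfloor$. The nodes are $s_1,\dots,s_N$, $t_1,\dots,t_N$, $y$, and $z$. The edges, for all $i$ and $j$, are as follows.

| Edge | $s_it_j$ | $s_iy$ | $yz$ | $zt_j$ |
|---|---|---|---|---|
| Gain | $1/N$ | $N^{-1/2}$ | $1$ | $N^{-1/2}$ |
| Capacity | $N$ | $N^2$ | $N^{3/2}$ | $N^{3/2}$ |

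**Theorem 4.** *For $n\ge4$ and $n\le\Lambda\le\infty$, we have $(n-3)/8\le\rho(n,\Lambda)\le2n$.*

*Proof.* The upper bound is Lemma 10 with $k\le n^2$.

For the lower bound, consider a routing of ratio $c$. A demand of $N$ for one pair $(s_i,t_j)$ can be satisfied along $s_i,y,z,t_j$ with congestion 1 and loss $N$. The paths for this pair that avoid $yz$ are of three types.

1. The edge $s_it_j$ has capacity $N$ and carries load $N$ per unit delivered.
2. A path starting with $s_it_{j'}$, where $j'\ne j$, has at least two further edges of gain at most $N^{-1/2}$. It puts load at least $N^2$ per unit on its first edge. These first edges have total capacity at most $N^2$.
3. A path starting with $s_iy$ continues to some $s_{i'}$ and later uses an edge of gain $1/N$. It puts load at least $N^2$ per unit on $s_iy$, which has capacity $N^2$.

Each type therefore has probability at most $c/N$. So every pair $(s_i,t_j)$ uses $yz$ with probability at least $1-3c/N$. The edge following $yz$ on such a path has gain $N^{-1/2}$.

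Now give all $N^2$ pairs unit demand. The edges $s_it_j$ satisfy these demands with congestion 1 and loss $N$. The routing puts load at least $N^{5/2}(1-3c/N)$ on $yz$. Hence $N-3c\le c$, and $c\ge N/4\ge(n-3)/8$. □
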